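# GEOMETRIC DATA FITTING AND SIMPLE HOMOTOPY TYPE

Claude

*Autonomous unpublished manuscript*

An embedding of a closed manifold $M$ into $\mathbb R^n$ is *regular* with respect to a region $\Omega$ if, roughly, nearest point projection makes $\Omega$ a disk bundle over $M$. These embeddings are the competitors in a variational approach to manifold fitting in which $\Omega$ carries the data. We ask how much of $M$ the data determine. It is shown that finitely many closed connected manifolds of dimension $m\ge4$ have regular embeddings in a common region of some $\mathbb R^n$ if and only if they are simple homotopy equivalent. The region and a density on it can then be chosen so that all the embeddings are principal, or so that all are strict local minima of the distance functional regularized by harmonic energy. In particular, one density can be fitted by every smooth structure on $S^7$. The ambient dimension in these examples is large. For hypersurfaces, and for orientable manifolds of dimension at most three, the region determines $M$ up to diffeomorphism.

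## 1. Introduction

Suppose that data in $\mathbb R^n$ are described by a smooth probability density $p$ supported in a compact region $\Omega$, and that we fit them by an embedded closed manifold. The problem studied here is to decide how much of the topology of that manifold is forced by the data.

We work in the setting of Martínez-Morales [13]. For an embedding $F:M\to\mathbb R^n$ of a closed $m$-manifold, let $\lambda_F(z)\in M$ be the parameter of a point of $F(M)$ nearest to $z$. Given a metric $g$ on $M$ and a spring constant $k>0$, put

$$
E_d[F]=\frac12\int|z-F(\lambda_F(z))|^2p(z)\,dz,\qquad E[F]=E_d[F]+\frac k2\int_M|dF|_g^2\,d\mathrm{vol}_g. \tag{1.1}
$$

Critical points of $E_d$ are called *principal embeddings*, after the principal curves of Hastie and Stuetzle [9]. The second term was introduced in [13] because $E_d$ has no local minima. Both functionals are studied there on the following class.

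*Definition 1.1* [13]. Let $\Omega\subset\mathbb R^n$ be a compact, smoothly bounded region. The embedding $F$ is *$\Omega$-regular* if

1. $F(M)$ lies in the interior of $\Omega$,
2. each point of $\Omega$ has only one nearest point on $F(M)$,
3. $\lambda_F:\Omega\to M$ is a smooth disk bundle whose boundary sphere bundle is $\partial\Omega$,
4. the normal planes containing the fibers meet $\partial\Omega$ transversally along those fibers.

In [13] both $M$ and $\Omega$ are fixed in advance, although an observer is given only the data. Can one region carry regular embeddings of different manifolds? If it can, does the ambiguity persist when each embedding must be a local minimum of $E$ for the same density?

Theorem 4.1 answers both questions when $m\ge4$ and $n$ is unrestricted. Finitely many manifolds share a region exactly when they are simple homotopy equivalent. Requiring all of them to be principal, or all to be strict $C^2$-local minima of $E$ with their induced metrics as background metrics, imposes no further restriction. Thus Whitehead torsion obstructs a common fit, whereas smooth structures and Pontryagin classes do not.

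Earlier work on this kind of question is mostly positive. Samples close to a manifold, relative to its reach, determine its homotopy type [19], and tight bounds for this inference are given in [1]. For surfaces in $\mathbb R^3$ [3] and for hypersurfaces [4], suitable closeness gives an isotopy or a homeomorphism. Under a prescribed noise law the manifold itself can be recovered [8]. Duchamp and Stuetzle [6] found several closed principal curves for one planar density, but these are all topological circles. We know of no earlier classification of the manifolds that share a regular region.

The closest topological result is Mazur's theorem [14], which implies that high-codimensional tubular neighborhoods of simple homotopy equivalent manifolds are abstractly diffeomorphic. We use its proof in Lemma 4.6. It says nothing about nearest points, and these impose a dynamical constraint: projecting back and forth between two manifolds decreases distance, so it produces a gradient-like map. Our main step is to show that every homotopy equivalence in dimension $m\ge4$ can be made to satisfy this constraint.

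Section 2 contains the necessary condition and a criterion for local minima. Section 3 treats the dynamical constraint. Section 4 constructs the embeddings, the region, and the density, and Section 5 lists what remains open.

*Notation 1.2.* The manifolds $M,M_i,X,Y$ are smooth, closed, and connected. For an embedding $F$ we write $h$ for the induced metric, $B$ for the second fundamental form, $H=\operatorname{tr}B$, $S_v$ for the shape operator along a normal vector $v$, and $\pi_F$ for tangential projection. For simple homotopy theory and the $s$-cobordism theorem we refer to [16].

## 2. Invariants and stability of regular embeddings

We first record some properties of $\lambda_F$. We then find an invariant of $\Omega$ and a sufficient condition for a local minimum.

**2.1. The projection index.** Let $U_F$ be the open set of those $z$ for which $|z-F(\cdot)|^2$ has a unique minimum point, and that point is nondegenerate. On $U_F$ the map $\lambda_F$ is smooth, and at $z=F(x)+v$ with $x=\lambda_F(z)$,

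$$
d\lambda_F=(I-S_v)^{-1}\pi_F. \tag{2.1}
$$

Each fiber of $\lambda_F|U_F$ is open in its normal plane. It is also convex, because $|z-F(y)|^2-|z-F(x)|^2$ and $I-S_v$ are affine in $z$. Adding coordinates to $\mathbb R^n$ replaces $U_F$ by $U_F\times\mathbb R^{n'}$ and leaves $\lambda_F$ independent of the new coordinates.

By Ehresmann's theorem, $F$ is $\Omega$-regular exactly when $F(M)\subset\operatorname{int}\Omega$, $\Omega\subset U_F$, the map $\lambda_F|\partial\Omega$ is a submersion, and the fibers of $\lambda_F|\Omega$ are disks. These conditions are $C^2$-open in $F$.

Call $F$ *tame* if $|B(u,u)|<2$ for all unit tangent vectors $u$, and any two points at intrinsic distance at least $1/2$ are at Euclidean distance greater than $1/3$. This is also a $C^2$-open condition.

**LEMMA 2.1.** *If $F$ is tame and $v$ is normal at $x$ with $|v|<1/8$, then $\|S_v\|<1/4$, $F(x)+v\in U_F$, and $\lambda_F(F(x)+v)=x$. In particular, $F(M)$ has reach at least $1/8$.*

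*Proof.* The bound on $S_v$ is immediate. Let $D=|F(y)-F(x)|$, and let $s$ be the intrinsic distance. If $s\le1/2$, Taylor's formula along a geodesic gives $D\ge s-s^2\ge s/2$ and $|\langle v,F(y)-F(x)\rangle|\le|v|s^2$. Otherwise $D>1/3$. In both cases $|\langle v,F(y)-F(x)\rangle|\le4|v|D^2$. Hence $|F(x)+v-F(y)|^2-|v|^2\ge(1-8|v|)D^2$. ∎

**2.2. Simple homotopy type.**

**PROPOSITION 2.2.** *Manifolds with $\Omega$-regular embeddings for the same $\Omega$ are simple homotopy equivalent. They are diffeomorphic if $n=m+1$, if $m\le2$, or if $m=3$ and they are orientable.*

*Proof.* A cell-like map of compact polyhedra is a simple homotopy equivalence [2]. This applies to the disk bundle $\lambda_F:\Omega\to M$ and gives the first statement. If $n=m+1$, the normal bundle is trivial, so $\partial\Omega$ consists of two copies of $M$. In dimensions at most two, homotopy equivalent closed manifolds are diffeomorphic. Simple homotopy equivalent closed orientable $3$-manifolds are diffeomorphic by [11, 23] and geometrization. ∎

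**2.3. A criterion for local minima.** Let $F$ be $\Omega$-regular. On the fiber over $x$, consider the measure

$$
d\varrho_x(v)=p(F(x)+v)\det(I-S_v)\,dv,
$$

and let $P_F(x)$ be its mass. Then $\lambda_F(z)$ has law $P_F\,d\mathrm{vol}_h$, and $\varrho_x/P_F(x)$ is the conditional law of $v=z-F(x)$. When $g=h$, the first variation of $E$ along $V$ is $-\int_M\langle\int v\,d\varrho_x+kH,V\rangle\,d\mathrm{vol}_h$. So $F$ is critical exactly when

$$
\int v\,d\varrho_x=-kH(x)\qquad(x\in M). \tag{2.2}
$$

With $k=0$ this characterizes principal embeddings.

**PROPOSITION 2.3.** *Let $F$ be tame and $\Omega$-regular, let $g=h$, and assume (2.2) with $k>0$. Suppose that $h$ has negative Ricci curvature and that, for all $x$ and all unit vectors $u$,*

$$
P_F(x)>8m(m+2)^2k,\qquad \int\|(I-S_v)^{-1}\|\langle u,v\rangle^2\,d\varrho_x<k. \tag{2.3}
$$

*Then there is $c>0$ such that $E[F+V]\ge E[F]+c\|V\|_{H^1}^2$ whenever $\|V\|_{C^2}$ is small.*

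Negative Ricci curvature controls tangential variations, as in Smith's formula for the identity map [22].

*Proof.* At $(y,t)=(x,0)$, the $tt$, $ty$, and $yy$ derivatives of $\frac12|z-F(y)-tV(y)|^2$ are $|V|^2$, $\zeta=\pi_FV-\langle dV,v\rangle^\sharp$, and $I-S_v$. Hence, at any regular embedding (compare [13, (3.77)]),

$$
\frac{d^2}{dt^2}\Big|_{0}E[F+tV]=\int_M\!\int\big(|V|^2-\langle\zeta,(I-S_v)^{-1}\zeta\rangle\big)d\varrho_x\,d\mathrm{vol}_h+k\int_M|dV|_g^2\,d\mathrm{vol}_g. \tag{2.4}
$$

The coefficients of this quadratic form in $(V,dV)$ depend continuously on $F\in C^2$, uniformly on $M$. By Taylor's theorem it suffices to prove that the form is $H^1$-coercive at the given $F$.

Split $V=\tau+\nu$ into tangential and normal parts, and put $w_v=\langle\nabla^\perp\nu,v\rangle^\sharp$. Then

$$
\zeta=(I-S_v)\tau-w_v,\qquad |dV|^2=|\nabla\tau-S_\nu|^2+|B(\cdot,\tau)+\nabla^\perp\nu|^2.
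$$

Let $R=\int\langle w_v,(I-S_v)^{-1}w_v\rangle\,d\varrho_x$. By (2.2) and the Gauss equation, (2.4) is the integral of

$$
P_F|\nu|^2-R+k\Big(|\nabla\tau-S_\nu|^2-\operatorname{Ric}(\tau,\tau)+|\nabla^\perp\nu|^2+2\langle B(\cdot,\tau),\nabla^\perp\nu\rangle-2\langle H,\nabla^\perp_\tau\nu\rangle\Big).
$$

Integration by parts and the Codazzi equation replace the last two terms in parentheses by $2\operatorname{div}\tau\operatorname{tr}S_\nu-2\langle\nabla\tau,S_\nu\rangle$. Since $|S_\nu|^2\le4m|\nu|^2$, all the mixed terms in parentheses together are bounded in absolute value by

$$
(2m+4)|\nabla\tau||S_\nu|\le\tfrac12|\nabla\tau|^2+8m(m+2)^2|\nu|^2.
$$

Finally, (2.3) and compactness give $R\le k'|\nabla^\perp\nu|^2$ for some $k'<k$. Coercivity follows. ∎

## 3. Nearest point maps between homotopy equivalent manifolds

In this section we build the function that will serve, up to an affine change and a small error, as the squared distance between two fitted manifolds.

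**3.1. Regular costs.** A smooth function $c$ on $X\times Y$ is a *regular cost* if each of the functions $c(x,\cdot)$ and $c(\cdot,y)$ has a unique minimum point, and that point is nondegenerate. The minimum points define maps $X\to Y$ and $Y\to X$. Regularity and the homotopy classes of these maps are stable under $C^2$-small changes of $c$.

**THEOREM 3.1.** *Let $\theta:X\to Y$ be a homotopy equivalence of $m$-manifolds, $m\ge4$, and let $\mu_X,\mu_Y$ be smooth positive probability measures. There is a regular cost $c(x,y)=-\langle\xi(x),\xi'(y)\rangle$ whose two maps are homotopic to $\theta$ and its inverse. Here $\xi,\xi'$ are smooth maps of mean zero into a Euclidean space.*

Choose a self-indexing Morse function $\phi$ on $X$ with a single local maximum. Let $C_l$ be its set of critical points of index $l$, and $C=\bigcup C_l$. Choose a descending gradient-like flow $\Phi_t$ such that, in a Morse chart at each critical point,

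$$
\phi=l+\sum\epsilon_ax_a^2,\qquad \Phi_t(x)=(e^{-\epsilon_at}x_a)_a,\qquad \epsilon_a=\pm1.
$$

Consider the compact sets

$$
X^l=\bigcap_{t\ge0}\Phi_t\{\phi\le l+\tfrac12\},\qquad X_l=\bigcap_{t\ge0}\Phi_{-t}\{\phi\ge l-\tfrac12\}.
$$

The first is the union of the unstable manifolds of index at most $l$, and $X^l\setminus X^{l-1}$ is an $l$-dimensional submanifold. The second is a finite union of stable manifolds, each of codimension at least $l$. Also $X^l\cap X_l=C_l$.

The following lemma is proved in Section 3.2. Its use of a filtration is modeled on Shub and Sullivan's work on diffeomorphisms [21].

**LEMMA 3.2.** *There are smooth maps $\alpha\simeq\theta$ and $\beta\simeq\theta^{-1}$, all of whose fibers have measure zero, such that $\beta\alpha$ is the identity near $C$ and*

$$
X^l\cap(\beta\alpha)^{-1}(X_l)=C_l\qquad(0\le l\le m). \tag{3.1}
$$

*Proof of Theorem 3.1.* **Step 1.** Put $f=\alpha\Phi_T$ and $f'=\Phi_T\beta$. We claim that, for large $T$,

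$$
\phi(f'f(x))<\phi(x)\qquad(x\notin C). \tag{3.2}
$$

Choose $l$ with $|\phi(x)-l|\le1/2$. We may assume that $\phi(f'f(x))\ge l-1/2$. Then $\Phi_T(x)$ lies in

$$
\Phi_T\{\phi\le l+\tfrac12\}\cap(\beta\alpha)^{-1}\Phi_{-T}\{\phi\ge l-\tfrac12\}.
$$

By (3.1), these compact sets decrease to $C_l$ as $T\to\infty$. For large $T$ the map $\beta\alpha$ is the identity on them. Hence $f'f(x)=\Phi_{2T}(x)$, which proves (3.2).

**Step 2.** Let $x_0\in C_l$. Use $f'$ to transfer the Morse chart at $x_0$ to a neighborhood of $f(x_0)$. In these charts $f'(y)=y$ and $f(x)=(q_ax_a)_a$, where $q_a=e^{-2\epsilon_aT}$. Note that $\epsilon_a(1-q_a)>0$. The quadratic function

$$
\begin{aligned}
c_0(x,y)&=l+\sum\epsilon_ax_a^2+\sum\frac{\epsilon_a}{q_a(1-q_a)}(y_a-q_ax_a)^2\\
&=l+\sum\frac{\epsilon_a}{q_a}y_a^2+\sum\frac{\epsilon_a}{1-q_a}(x_a-y_a)^2
\end{aligned} \tag{3.3}
$$

will be our local model. The form $\omega_0=\sum\epsilon_a(q_a^{-1}-1)y_a^2$ is positive definite.

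Choose a smooth $\omega\ge0$ on $Y$ that vanishes only on $f(C)$, equals $\omega_0$ near each point of $f(C)$, and is at most $\omega_0$ on the charts. Put $b=\phi f'+\omega$. If $\sup\omega$ is small enough, then

$$
b(f(x))<\phi(x)\quad(x\notin C),\qquad \phi(f'(y))<b(y)\quad(y\notin f(C)). \tag{3.4}
$$

Indeed, on a fixed neighborhood of $x_0$ we have $b(f(x))\le l+\sum\epsilon_aq_ax_a^2$. Outside these neighborhoods the first inequality follows from (3.2). The second holds by construction.

We now seek $c$ with two properties:

- $c(x,y)\ge\phi(x)$, with equality exactly when $y=f(x)$, and with positive definite $y$-Hessian there;
- $c(x,y)\ge b(y)$, with equality exactly when $x=f'(y)$, and with positive definite $x$-Hessian there.

These properties are preserved under gluing by a partition of unity, so it suffices to find $c$ locally. By (3.2), the two graphs meet only at the points $(x_0,f(x_0))$, and there we use (3.3). At their other points, (3.4) allows us to use $\phi(x)+\operatorname{dist}(y,f(x))^2$ or $b(y)+\operatorname{dist}(x,f'(y))^2$. Off the graphs we use a large constant. This gives a regular cost with maps $f$ and $f'$.

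**Step 3.** We make the marginals $c_X=\int c\,d\mu_Y$ and $c_Y=\int c\,d\mu_X$ vanish. Every horizontal or vertical slice of the union of the graphs is a null set. By compactness there is a smooth $0\le\chi\le1$, vanishing near the graphs, such that $1-\chi$ has uniformly small integral on every slice.

On pairs $(u,u')\in C^0(X)\times C^0(Y)$ with equal means, define

$$
\mathcal L_\chi(u,u')=\Big(\int\chi\,(u+u')\,d\mu_Y,\ \int\chi\,(u+u')\,d\mu_X\Big).
$$

This operator is close in norm to $\mathcal L_1$, which is invertible and sends $(\frac12,\frac12)$ to $(1,1)$. So for a large constant $R$, the equation $\mathcal L_\chi(u,u')=(R-c_X,R-c_Y)$ has a solution with $u,u'>0$. The equation itself shows that $u$ and $u'$ are smooth. The cost $c+\chi(u+u')-R$ is regular, has the same two maps, and has zero marginals.

Finally, approximate this cost in $C^2$ by a finite sum of products of a function of $x$ and a function of $y$. Subtract from each factor its mean. This operation is $C^2$-continuous and fixes functions with zero marginals, so the result is still a close approximation. ∎

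**3.2. Two topological lemmas.** Lemma 3.2 rests on general position, which fails for the cells of the top two dimensions. For those we use the following application of the classical method of handle exchange.

**LEMMA 3.3.** *Let $m\ge4$, and let $N\subset X$ be a disk with $1$-handles attached. Every homotopy equivalence $\beta:Y\to X$ is homotopic to a smooth map that is a diffeomorphism over a neighborhood of $N$.*

*Proof.* A homotopy equivalence has absolute degree one. By the theorem of Hopf and Epstein [7], we may therefore assume that $\beta$ is a diffeomorphism over a neighborhood of the disk. Make $\beta$ transverse to the cores of the handles, and let $G$ be the union of the disk and the cores. The preimage of a core $\gamma$ consists of one arc and finitely many circles. We remove the circles one at a time.

Identify the open handle with $\gamma\times\mathbb R^{m-1}$. Since $m\ge4$, the map $Y\setminus\beta^{-1}(G)\to X\setminus G$ is an isomorphism on fundamental groups. So we can join the arc to a circle by an embedded path, with interior outside $\beta^{-1}(G)$, whose image can be deformed into the handle without crossing $G$.

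Take coordinates $(s,t,w)\in\mathbb R\times\mathbb R\times\mathbb R^{m-2}$ near the path, so that the path is $[-1,1]\times0\times0$ and $\beta^{-1}(\gamma)=\{s=\pm1,\ w=0\}$. We may assume that the normal framings of $\beta^{-1}(\gamma)$ given by $\beta$ and by $(s^2-1,w)$ have the same orientation at both ends. To arrange this, reflect $w_1$ if needed at the first end, and insert a half-turn in the $(t,w_1)$-plane if needed for the second.

The group $GL^+_{m-1}$ is connected and $\mathbb R^{m-1}\setminus0$ is simply connected. Hence a homotopy that does not change $\beta^{-1}(G)$ makes $\beta$ send a neighborhood of the path into the handle, with normal component $(s^2-1,w)$. Now alter the function $s^2-1$ near the path so that its zero set in the $(s,t)$-plane changes by a band sum. This merges the circle with the arc.

When only arcs remain, a linear homotopy of the $\gamma$-component makes $\beta$ a diffeomorphism on each of them. By transversality, $\beta$ is then a diffeomorphism over a neighborhood of $G$. Compose with an isotopy of $X$ that stretches this neighborhood over $N$. ∎

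*Proof of Lemma 3.2.* Put $N=\{\phi\ge m-\frac32\}$ and $X'=\{\phi\le m-\frac32\}$. Apply Lemma 3.3 to an inverse $\beta_0$ of $\theta$, and let $Y'=\beta_0^{-1}(X')$. The restriction $Y'\to X'$ is an isomorphism on fundamental groups, because the omitted handles have index at least three. By excision and the five lemma, it is a homology isomorphism on universal covers. Thus it is a homotopy equivalence.

A homotopy equivalence that restricts to a homeomorphism between subcomplexes is a homotopy equivalence relative to them [10, Proposition 0.19]. Hence $\beta_0|Y'$ has an inverse $\alpha:X'\to Y'$ relative to the boundary. Extend $\alpha$ by $\beta_0^{-1}$ on $N$. We may assume that $\alpha$ sends interior to interior and is smooth and generic near $K=X^{m-2}$. Genericity gives the following.

- The map $\alpha$ is a local diffeomorphism at each $x_0\in C\cap X'$, and no other point of $K$ has the same image.
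- For $l\le m-2$, let $\Sigma_l$ consist of those points of $X^l\setminus X^{l-1}$ where $\alpha|(X^l\setminus X^{l-1})$ is not immersive, or which share their image with another point of $X^l$. Then $\Sigma_l$ is a countable union of smooth images of manifolds of dimension at most $2l-m\le l-2$.

Note that $X^{l-1}\cup\Sigma_l$ is closed and that $\Sigma_l\cap C_l=\emptyset$.

Let $A$ be the union of $\partial X'$ and closed disks about the points of $C\cap X'$. Take the disks so small that $\alpha|A$ is an embedding and $K\cap\alpha^{-1}(\alpha(A))=K\cap A$. Applying [10] again gives a map $\beta:Y'\to X'$ equal to $\alpha^{-1}$ on $\alpha(A)$, and a homotopy $\Theta:X'\times[0,1]\to X'$ from $\beta\alpha$ to the identity that is stationary on $A$. Extend $\beta$ by $\beta_0$ outside $Y'$. Since $\beta\alpha$ preserves $X'$ and is the identity on $N$, (3.1) holds for $l\ge m-1$.

Keeping these properties, we arrange by induction on $l\le m-2$ that

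$$
x\in X^l\ \text{ and }\ \Theta(x,t)\in X_l\ \text{ for some }t\quad\Longrightarrow\quad x\in C_l. \tag{3.5}
$$

This is trivial for $l=0$. Assume it for all smaller indices. These assumptions survive small perturbations relative to $A$, by compactness.

The set $\Sigma_l\times[0,1]$ has dimension at most $l-1$, while $X_l$ has codimension at least $l$. Perturbing first $\beta$ off $\alpha(A)$, and then $\Theta$ relative to $A$ and the ends, we may assume that $\Theta(\Sigma_l\times[0,1])$ misses $X_l$. No perturbation is needed where these maps are prescribed, since $\Sigma_l\cap X_l=\emptyset$.

The set $D$ of points violating (3.5) is compact and misses $A$ and $\Sigma_l$. It also misses $X^{l-1}$, by the induction hypothesis and the inclusion $X_l\subset X_{l-1}$. Choose a continuous $\chi:X^l\to[0,1]$ that equals $1$ on $D$ and $0$ on $(A\cap X^l)\cup X^{l-1}\cup\Sigma_l$. For $x\in X^l$ and $s\in[0,1]$, put

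$$
\beta_s(\alpha(x))=\Theta(x,s\chi(x)),\qquad \Theta_s(x,t)=\Theta\big(x,\max\{t,s\chi(x)\}\big).
$$

The first formula is well defined because $\chi$ vanishes at all double points of $\alpha|X^l$. Borsuk's homotopy extension theorem extends $\beta_s$ to $Y'$, stationary on $\alpha(A)$. It then extends $\Theta_s$ to a family of homotopies from $\beta_s\alpha$ to the identity, stationary on $A$.

Under $\Theta_1$, the points of $D$ do not move, and they lie outside $X_l$. Every other point of $X^l$ follows part of its old track. Thus $(\beta_1,\Theta_1)$ satisfies (3.5) for all indices up to $l$.

Setting $t=0$ in (3.5) gives (3.1). Finally, replace $\alpha$ and $\beta$ by generic smooth approximations, unchanged near $C$ and $\alpha(C)$. This preserves (3.1). Their Jacobians then vanish only on null sets, so their fibers are null. ∎

## 4. Manifolds that fit the same data

**4.1. The classification.** We can now state the main result.

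**THEOREM 4.1.** *Let $M_1,\dots,M_r$ be closed connected manifolds of dimension $m\ge4$. The following are equivalent.*

*(a) The $M_i$ are simple homotopy equivalent.*

*(b) For some $n$, there are a region $\Omega\subset\mathbb R^n$ and $\Omega$-regular embeddings $F_i:M_i\to\mathbb R^n$.*

*(c) There are $\Omega$ and $F_i$ as in (b), and a smooth probability density $p$, positive exactly on $\operatorname{int}\Omega$, for which every $F_i$ is principal.*

*(d) There are $\Omega$ and $F_i$ as in (b), a smooth probability density $p$, positive exactly on $\operatorname{int}\Omega$, and constants $k,c>0$ such that*

$$
E[F_i+V]\ge E[F_i]+c\|V\|_{H^1}^2
$$

*for every $i$ and every $C^2$-small $V$. Here $M_i$ carries the background metric induced by $F_i$.*

*Moreover, given $\varepsilon>0$, in (c) and (d) one can arrange that each $F_i(M_i)$ has reach at least $1/8$, and that $\int\langle u,v\rangle^2d\varrho_x<\varepsilon P_{F_i}(x)$ for all $x\in M_i$ and all unit vectors $u$.*

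The last statement says that the noise can be arbitrarily small in every direction. Its total length need not be small. Some examples come before the proof.

*Example 4.2* (smooth structures). Homotopy equivalences of simply connected manifolds are simple. So one density has all the smooth $7$-spheres [15] as regular strict local minima. Another has both $\mathbb{CP}^2\#9\overline{\mathbb{CP}}{}^2$ and a Dolgachev surface not diffeomorphic to it [5]. Thus the diffeomorphism conclusion of Proposition 2.2 fails for $m=4$ in high codimension.

*Example 4.3* (topological type). There are smooth manifolds homotopy equivalent to $\mathbb{CP}^3$ with $p_1=(4+24j)x^2$, for each $j\in\mathbb Z$, where $x$ generates $H^2$ [24]. They are pairwise nonhomeomorphic by [20]. Any finite number of them are regular strict local minima for a single density.

*Example 4.4* (torsion). In every even dimension $m\ge6$ there are infinitely many closed smooth manifolds that are homotopy equivalent but pairwise not simple homotopy equivalent [17]. No two of them share a region, in any codimension.

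The proof uses two further lemmas, which are proved in Section 4.3.

**LEMMA 4.5.** *Let $\dim M=m\ge3$ and $\eta>0$. For every large $L$, there are a tame embedding $e$ of $M$ into the unit sphere of a Euclidean space and a smooth probability measure $\mu=P\,d\mathrm{vol}_h$ such that*

$$
\int e\,d\mu=0,\qquad \operatorname{Ric}_h<0,\qquad \tfrac12<L^mP<2,\qquad \int\langle u,e\rangle^2d\mu<\eta\quad(|u|=1). \tag{4.1}
$$

**LEMMA 4.6.** *Let $F_i:M_i\to\mathbb R^n$ be embeddings with disjoint images contained in $U=\bigcap U_{F_i}$. Suppose that $\lambda=(\lambda_{F_i})_i:U\to\prod M_i$ is a surjective submersion. Suppose also that $\lambda_{F_i}F_j\simeq\theta_i^{-1}\theta_j$, where $\theta_i:M_i\to M_1$ are simple homotopy equivalences.*

*Let $Z\subset U$ be the disjoint union of the $F_i(M_i)$ and finitely many smoothly embedded closed disks. Then, for some $n'$, there is a region $\Omega\subset U\times\mathbb R^{n'}$ that contains $Z\times0$ in its interior and for which all the $F_i$ are regular.*

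**4.2. Proof of Theorem 4.1.** Each of (c) and (d) implies (b), and (b) implies (a) by Proposition 2.2. Assume (a), and choose simple homotopy equivalences $\theta_i:M_i\to M_1$.

Fix $0<\kappa\le1/(40m^3)$ with $80m^2\kappa^2\le\varepsilon$. Apply Lemma 4.5 with $\eta=\kappa^2$ and a common $L$. This gives embeddings $e_i:M_i\to\mathcal V_i$ and measures $\mu_i$. We put $k=0$ to prove (c), and $k=\kappa L^{-m}$ to prove (d).

**Step 1. The embeddings.** For $i<j$, let $c_{ij}$ be the cost given by Theorem 3.1 for $\theta_j^{-1}\theta_i$, $\mu_i$, and $\mu_j$. Taking a direct sum over pairs gives maps $\xi_i:M_i\to\mathcal V_0$ of mean zero with $\langle\xi_i(x),\xi_j(y)\rangle=-c_{ij}(x,y)$.

In the orthogonal sum $\mathcal V_0\oplus\dots\oplus\mathcal V_r$, and for small $t>0$, define

$$
F_i=\frac{e_i+t\xi_i}{R_i},\qquad R_i=(1+t^2|\xi_i|^2)^{1/2}.
$$

Replace $\mu_i$ by the probability measure proportional to $R_i\mu_i$, and write it as $P_i\,d\mathrm{vol}_{h_i}$. Then $F_i$ has mean zero. For small $t$ it is tame, and it satisfies the second and third conditions of (4.1). Also, for $i<j$,

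$$
|F_i(x)-F_j(y)|^2=2+2t^2\,\frac{c_{ij}(x,y)}{R_i(x)R_j(y)}.
$$

The fraction tends to $c_{ij}$ in $C^2$ as $t\to0$, so it is a regular cost. Therefore the images are disjoint, they lie in $U=\bigcap U_{F_i}$, and $\lambda_{F_i}F_j\simeq\theta_i^{-1}\theta_j$.

The $\mathcal V_i$-component $F_i'$ of $F_i$ is an immersion, and no other $F_j$ has a $\mathcal V_i$-component. So the tangent spaces of the $F_i$, at any choice of points, are linearly independent. By (2.1), $\lambda:U\to\mathbf M=\prod M_i$ is a submersion. Its fibers are convex open subsets of affine spaces.

**Step 2. The conditional means.** Equation (2.2) asks that the conditional mean of $z$, given $\lambda_{F_i}(z)=x_i$, be

$$
G_i(x_i)=F_i(x_i)-kH_i(x_i)/P_i(x_i).
$$

Since $H_i$ is the Laplacian of $F_i$, the map $G_i$ has $\mu_i$-mean zero. We construct a section $\sigma$ of $\lambda$ with these conditional means under $\mu=\prod\mu_i$.

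First we find linear maps $Q_i(x_i):\mathcal V_0\to\mathcal V_i$, of mean zero and of size $O(t)$, such that $w+Q_i(x_i)w$ is normal to $F_i$ for all $w\in\mathcal V_0$. The normality condition has a unique solution $Q_i'$ with values tangent to $F_i'$, and $Q_i'=O(t)$. Let $\Pi_i(x_i)$ be the projection of $\mathcal V_i$ onto the normal space of $F_i'$. No nonzero constant vector is everywhere tangent to a closed submanifold, because its height function has a critical point. So the mean $\overline{\Pi_i}$ is invertible, uniformly as $t\to0$. Take $Q_i=Q_i'-\Pi_i\overline{\Pi_i}^{\,-1}\overline{Q_i'}$.

Let $G_j^0$ be the $\mathcal V_0$-component of $G_j$, and put

$$
\sigma(x)=\sum_jG_j(x_j)+\sum_{i\ne j}Q_i(x_i)G_j^0(x_j),\qquad x\in\mathbf M. \tag{4.2}
$$

By construction, $\sigma(x)-F_i(x_i)$ is normal to $F_i$ at $x_i$. The conditional mean of $\sigma$ given $x_i$ is $G_i(x_i)$, because every other term has a factor of mean zero in another variable.

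At $t=0$, the displacement $v=\sigma(x)-F_i(x_i)$ is

$$
v=-kH_i/P_i+\sum_{j\ne i}(e_j-kH_j/P_j),\qquad |kH_j/P_j|\le4m\kappa<\tfrac18.
$$

The terms with $j\ne i$ are orthogonal to $\mathcal V_i$. Lemma 2.1 therefore gives $\sigma(x)\in U$, $\lambda(\sigma(x))=x$, and $\|S_v\|<1/4$. These terms are also independent, have mean zero, and lie in mutually orthogonal spaces. Hence, for $|u|=1$, the conditional mean of $\langle u,v\rangle^2$ is at most $(2+32m^2)\kappa^2$. It follows that

$$
\operatorname{mean}\Big[\big(1+\|(I-S_v)^{-1}\|\big)\langle u,v\rangle^2\ \Big|\ x_i\Big]<80m^2\kappa^2 \tag{4.3}
$$

for all $i$, $x_i$, and unit vectors $u$.

By compactness, (4.3) and the inclusion $\sigma(\mathbf M)\subset U$ persist for small $t>0$. So does $\lambda\sigma=\mathrm{id}$, since $x_i$ remains a critical point of the distance near its nondegenerate minimum. Fix such a $t$. In particular, $\lambda$ is surjective.

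**Step 3. The region and the density.** Call a smooth probability density with compact support in $U$ *balanced* if $\lambda(z)$ has law $\mu$ and the conditional mean of $z$ given $\lambda(z)=x$ is $\sigma(x)$. We use the same word after adding coordinates, with $(\sigma,0)$ in place of $\sigma$. A balanced density has $P_{F_i}=P_i$ and satisfies (2.2) for every $i$.

Draw $x$ from $\mu$, and add to $\sigma(x)$ a small vector with a smooth radial law in the direction of the affine fiber. This gives a balanced density $p_0$ satisfying (4.3). By a partition of unity, write $p_0=\sum_{a=1}^Jp_{0,a}$, where $p_{0,a}\ge0$ is smooth and supported in a closed ball $D_a\subset U$.

Add one coordinate. For small $\delta>0$, apply Lemma 4.6 to

$$
Z=\bigcup_i\big(F_i(M_i)\times0\big)\ \cup\ \bigcup_a\big(D_a\times\{\pm a\delta\}\big).
$$

We obtain a region $\Omega$ for which all the $F_i$ are regular. Let $\psi$ be an even smooth probability density on $\mathbb R\times\mathbb R^{n'}$ with very small support, and put

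$$
p_1(z,s,y)=\frac12\sum_ap_{0,a}(z)\big(\psi(s-a\delta,y)+\psi(s+a\delta,y)\big).
$$

This density is supported in $\operatorname{int}\Omega$. It is balanced, since it projects to $p_0$ and is even in the new coordinates. These coordinates do not affect $S_v$, so (4.3) persists if $\delta$ and the support of $\psi$ are small.

It remains to make the support equal to $\Omega$. Let $q\ge0$ be smooth and positive exactly on $\operatorname{int}\Omega$. On each fiber of $\lambda$, the conditional law of $p_1$ has a density, so its covariance is nondegenerate. Hence there is a unique function $\ell$, affine on each fiber, such that $\ell p_1$ and $q$ have the same zeroth and first moments on every fiber. This function is smooth. For small $\delta'>0$,

$$
p=(1-\delta'\ell)p_1+\delta'q
$$

is balanced, is positive exactly on $\operatorname{int}\Omega$, and satisfies (4.3).

For $k=0$, this proves (c). For $k=\kappa L^{-m}$, the choice of $\kappa$ gives

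$$
P_i>\tfrac12L^{-m}\ge8m(m+2)^2k,\qquad 80m^2\kappa^2P_i<160m^2\kappa\,k\le k.
$$

Thus (2.3) holds, and Proposition 2.3 proves (d). The final statement follows from Lemma 2.1 and (4.3). ∎

**4.3. The remaining lemmas.**

*Proof of Lemma 4.5.* By Lohkamp's theorem [12], every closed manifold of dimension at least three has a metric $g_0$ of negative Ricci curvature. Normalize it to unit volume, and choose an isometric embedding $J:(M,g_0)\to\mathbb R^N$ by Nash's theorem [18].

We use the standard Gaussian feature map $\Gamma(a)=(e^{-|a|^2/2}a^I/\sqrt{I!})_I\in\ell^2$, where $I$ runs over multi-indices. It satisfies $\langle\Gamma(a),\Gamma(b)\rangle=e^{-|a-b|^2/2}$. Thus it embeds $\mathbb R^N$ isometrically in the unit sphere, and $|d^2\Gamma(u,u)|=\sqrt3$ for unit $u$.

The map $\hat e=\Gamma(LJ)$ induces the metric $h_0=L^2g_0$, and its normal curvatures are at most $\sqrt3+O(1/L)$. For large $L$, points at $h_0$-distance at least $0.45$ satisfy $L|J(x)-J(y)|\ge0.4$. Their images are then at distance greater than $0.39$. So $\hat e$ is tame, with a margin independent of $L$.

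Let $\bar e=\int\hat e\,d\mathrm{vol}_{g_0}$. The function

$$
\langle\hat e(x),\bar e\rangle=\int e^{-L^2|J(x)-J(y)|^2/2}\,d\mathrm{vol}_{g_0}(y)
$$

is $O(L^{-m})$ in $C^3(h_0)$. Indeed, the integrand and its first three derivatives are bounded by a constant times $e^{-L^2|J(x)-J(y)|^2/4}$. Consequently $|\bar e|^2=O(L^{-m})$, and $R=|\hat e-\bar e|$ is $1+O(L^{-m})$ in $C^3(h_0)$.

Put $e=(\hat e-\bar e)/R$, and let $\mu$ be proportional to $R\,d\mathrm{vol}_{g_0}$. Then $e$ has mean zero and is tame for large $L$. Its metric is

$$
h=R^{-2}(h_0-dR\otimes dR)=h_0+O(L^{-m})\quad\text{in }C^2(h_0).
$$

Since $\operatorname{Ric}_{h_0}\le-c_0L^{-2}h_0$ for some $c_0>0$, and $m\ge3$, we get $\operatorname{Ric}_h<0$. Also $L^mP\to1$. The squared norm of the operator $\int e\otimes e\,d\mu$ is at most $\iint\langle e(x),e(y)\rangle^2d\mu\,d\mu$, which tends to zero. This proves (4.1) in $\ell^2$.

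To reach finite dimension, fix $L$ and replace $\hat e-\bar e$ by its projection onto finitely many coordinates before defining $R$, $e$, and $\mu$. The mean remains zero. The projections converge in $C^\infty$, and all the other conditions are open. ∎

*Proof of Lemma 4.6.* Write $\lambda_i=\lambda_{F_i}$.

**Step 1. An abstract model.** Let $W=M_1\times D^N$ with $N\ge2n+3$. Choose an embedding $j:Z\to\operatorname{int}W$ whose restriction to $F_i(M_i)$ is homotopic to $\theta_i$.

We follow Mazur [14]. Remove from $W$ an open tubular neighborhood of $jF_i(M_i)$. Since the codimension is at least three, excision and duality show that the remainder is an $h$-cobordism. Its torsion vanishes because $\theta_i$ is simple. By the $s$-cobordism theorem, $W$ is a linear disk bundle $\pi_i':W\to M_i$ with zero section $jF_i$.

By hypothesis, $\pi_i'j\simeq\lambda_i|Z$. A generic lift of $\lambda_i|Z$ through $\pi_i'$ is an embedding $j_i:Z\to\operatorname{int}W$, since $N>2\dim Z$. It is homotopic to $j$, and hence ambient isotopic to $j$ in this range of dimensions. So $j_i=\Psi_ij$ for a diffeomorphism $\Psi_i$ of $W$.

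Put $\pi_i=\pi_i'\Psi_i$, and identify $Z$ with $j(Z)$. Then every $\pi_i$ is a disk bundle, and $\pi=(\pi_i)_i$ agrees with $\lambda$ on $Z$.

**Step 2. An embedding of the model.** There is a smooth map $\iota_0:W\to U$ with $\lambda\iota_0=\pi$ that is the inclusion on $Z$. Such maps exist locally because $\lambda$ is a surjective submersion. They can be glued by a partition of unity because its fibers are convex.

Choose a smooth function $\rho_0\ge0$ on $W$ with zero set $Z$. Choose functions $\rho_1,\dots,\rho_q$ that vanish on $Z$ and whose differentials span its conormal spaces, and choose an embedding $J$ of $W$ in a Euclidean space. Then

$$
\iota=(\iota_0,\rho_0,\rho_0J,\rho_1,\dots,\rho_q):W\longrightarrow U\times\mathbb R^{n'}
$$

is an embedding. Indeed, off $Z$ the new coordinates determine $J$. On $Z$ they vanish, the kernel of their differential lies in $TZ$, and $\iota_0|Z$ is an embedding. Identify $W$ with its image. Then $Z\times0\subset\operatorname{int}W$ and $\lambda_i|W=\pi_i$.

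**Step 3. Thickening.** Let $b\ge0$ be a smooth function on $W$ that vanishes exactly on $\partial W$, with $db\ne0$ there. In the normal bundle of $W$, consider the compact manifold with boundary

$$
\hat\Omega=\{(w,v):|v|^2\le b(w)\}.
$$

For small $\delta>0$, the map $(w,v)\mapsto w+\delta v$ identifies $\hat\Omega$ with a smoothly bounded region $\Omega\subset U\times\mathbb R^{n'}$ whose interior contains $\operatorname{int}W$. Under this identification, $\lambda_i$ converges smoothly to $(w,v)\mapsto\pi_i(w)$ as $\delta\to0$.

The limit is a submersion on $\hat\Omega$. It is also a submersion on $\partial\hat\Omega$: where $v\ne0$ the boundary submerses onto $W$, and where $v=0$ we use that $\pi_i|\partial W$ is a submersion. A fiber has the form $\{(w,v):w\in D^N,\ |v|^2\le b(w)\}$. Interpolating linearly from $b$ to $1-|w|^2$ shows that it is a disk.

By Ehresmann's theorem, these properties hold for $\lambda_i|\Omega$ when $\delta$ is small. By Section 2.1, every $F_i$ is $\Omega$-regular. ∎

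## 5. Conclusions

For $m\ge4$ and unrestricted ambient dimension, simple homotopy equivalence is exactly the condition for finitely many manifolds to have regular embeddings in one region. Neither the Euler–Lagrange equation nor strict local minimality of $E$ reduces this ambiguity.

Three questions are not settled here. First, we have not estimated the ambient dimension. Codimension one is rigid, and we do not know the least codimension in which two nondiffeomorphic manifolds share a region. Second, Definition 1.1 does not require the normal disks to be star-shaped about the manifold, and our construction does not make them so. It would be interesting to know whether that stronger requirement determines the homeomorphism type. Third, our minima are local. We do not know which manifolds can simultaneously minimize $E$ over all regular embeddings in one region.
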